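# Honest confidence intervals for transported complier effects under a shrinking density floor

Claude

*Autonomous unpublished manuscript*

## Abstract

CausalSmith (2026) shows that honest intervals for a transported complier effect have minimax expected length of order $\min\{1,n^{-1/3}/a\}$, where $a$ is the smallest first stage at which length is evaluated. That result assumes two samples of size $n$, a scalar covariate, Hölder exponent $1/8$, and covariate densities above a fixed positive floor. We determine how far the floor can be lowered. We keep the target-to-source density ratio bounded, take a Hölder radius above $9/8$ and $a\le1/8$, and let the floor be $n^{-\gamma}$.

The original frontier holds for all such $a$ if and only if $\gamma\le5/57$. For $5/57<\gamma<1/9$, the exponent at fixed $a$ falls from $1/3$ toward $13/45$ through infinitely many linear pieces, one for each interaction order. In this range we determine the length for every $a$ up to powers of $\log n$. The no-defiers restriction creates phases proportional to $a^{-1/5}$ and keeps the strength needed for shrinking intervals at $n^{-1/3}$. At $\gamma=1/9$ the exponent jumps to $2/9$. For $\gamma>1/9$, or with no floor, the exact order is $\min\{1,n^{-2/9}(\log n)^{-16/9}/a\}$. We prove the corresponding results in dimension $d$ for Hölder exponents $\beta\le\min\{1,d/4\}$ and radii above $1+\beta$.

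## 1 Introduction

Transporting an effect requires the source population to cover the target population. The usual way to express this is a bound on the ratio of their covariate densities. Rate calculations often add a second condition, that each density stays above a fixed floor. The second condition excludes regions that are thinly populated in both populations, even though transport weights there are moderate. This paper measures what such regions cost.

Our starting point is CausalSmith (2026). The data are $n$ source records of a covariate, encouragement, receipt and outcome, together with $n$ target covariates. With a scalar covariate, Hölder exponent $1/8$ and a fixed density floor, that paper obtains minimax honest expected length $\min\{1,n^{-1/3}/a\}$. Its constants depend on the floor, and its theorem does not say whether the rate does.

We retain the causal model, bound the density ratio by a constant, and replace the fixed floor by $c=n^{-\gamma}$. We take $a\le1/8$ and a Hölder radius above $9/8$, which allows a density to vanish. At fixed $a$, the minimax length is $n^{-\rho+o(1)}$ with the following exponents.

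| Floor exponent $\gamma$ | Length exponent $\rho$ | Deciding interaction order |
|---|---|---|
| $(0,\,5/57]$ | $1/3$ | 2 |
| $[5/57,\,4/39]$ | $(9-19\gamma)/22$ | 3 |
| $[4/39,\,8/75]$ | $(2-7\gamma)/4$ | 4 |
| further pieces, accumulating at $1/9$ | decreasing to $13/45$ | $5,6,\dots$ |
| $[1/9,\infty)$ | $2/9$ | about $\log n$ |

The exponent is discontinuous. The jump from $13/45$ to $2/9$ occurs at floors of order $(\log n/n)^{1/9}$.

Weak compliance does not simply divide these rates by $a$. For example, at $\gamma=1/10$ the length is $n^{-13/100}a^{-1/5}$, up to logarithms, when $n^{-61/240}\le a\le n^{-53/220}$. For every $0<\gamma<1/9$, intervals can shrink exactly when $a\gg n^{-1/3}$. For every $\gamma>1/9$, they can shrink exactly when $a\gg n^{-2/9}(\log n)^{-16/9}$.

The new lower bounds come from one family of no-defiers laws. In it, complier effects in a thin region depend on the local source density in a way that low-order moments cannot reveal. The upper bounds come from a Haar series whose terms are kept or dropped individually. Terms of order three and higher largely cancel between the two encouragement arms when compliers are rare.

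Section 2 reviews earlier work, Section 3 sets out the model, and Section 4 states the results in general dimension. Section 5 discusses their scope. Appendices A and B contain the upper and lower bounds, and Appendix C assembles the theorems.

## 2 Related work

The closest result is Theorem 1 of CausalSmith (2026). We take from that paper the model, the length criterion, the use of a continuum of mixtures, and the propensity perturbation in Lemma 6. Like that paper, we invert an affine score in the manner of Anderson and Rubin (1949). Zeng, Kennedy, Bodnar and Naimi (2025) give minimax lower bounds and a quadratic estimator for transported average effects. They impose smoothness on weights and regressions, whereas here it is imposed on the two densities, so the weight becomes rougher as the floor falls.

Higher-order correction and the exponent $4\beta/(4\beta+d)$ for causal functionals are due to Robins et al. (2008, 2009). Selective truncation of higher-order terms appears in Kerkyacharian and Picard (1996) and Robins et al. (2008). Averaging over an independent undersmoothed pilot follows Newey and Robins (2018). Aronow and Lopatto (2026) and Hou and Li (2026) study the cost of a rough design for variance and conditional-effect estimation. Our design stays in a fixed Hölder ball and only becomes small.

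Vanishing densities are known to change the rate for entropy estimation. Over Hölder balls, the lower bound of Han, Jiao, Weissman and Wu (2020) and the upper bound of Jiao, Gao and Han (2018) agree up to logarithms; see Theorems 1 and 2 of the latter paper. Our no-floor lower bound works at the same density scale. For discrete covariates, Zeng, Balakrishnan, Han and Kennedy (2024, Theorem 2) obtain a causal lower bound by approximating a rational function. The duality between moment matching and approximation goes back to Lepski, Nemirovski and Spokoiny (1999). The Chebyshev-weighted counts in Lemma 2 adapt an idea of Wu and Yang (2019).

To our knowledge, these works do not give the dependence of a transported effect's rate on a shrinking floor, its interaction with weak compliance, or its exact logarithmic factor without a floor.

## 3 Model, transport restrictions and inference criterion

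Fix a dimension $d\ge1$, an exponent $\beta\in(0,1]$, a radius $L>1+\beta$, a weight bound $\kappa>1$ and a noncoverage probability $\alpha\in(0,1)$. Put $s=\beta/d$. Constants, including those implicit in $\lesssim$ and $\asymp$, may depend on these quantities and on $\gamma$. All statements concern sufficiently large $n$, with a threshold that does not depend on $a$.

### 3.1 The observed experiment

The covariate $X\in[0,1]^d$ has source density $f_S$ and target density $f_T$. Encouragement $Z$ and receipt $D$ are binary. In the source, write $\pi_z(x)=P(Z=z\mid X=x)$ and $m_{Az}(x)=E[A\mid X=x,Z=z]$ for $A\in\{Y,D\}$. Let $\mathbf 1_{\rm co}=\mathbf 1\{D(1)>D(0)\}$ indicate a complier.

**Assumption 1 (Sampling).** We observe $n$ source records $(X,Z,D,Y)$ and $n$ target covariates, all independent and identically distributed within each population.

**Assumption 2 (Instrument validity and transport).**

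- (Consistency and exclusion.) $D=D(Z)$ and $Y=Y(D)$, with $Y(0),Y(1)\in[0,1]$.
- (Randomization.) In the source, $Z$ is independent of the potential variables given $X$.
- (No defiers.) $D(1)\ge D(0)$.
- (Transport.) $E[\mathbf 1_{\rm co}\mid X]$ and $E[\{Y(1)-Y(0)\}\mathbf 1_{\rm co}\mid X]$ agree in the two populations, target-almost everywhere.
- (Relevance.) The target complier share $\mu$ is positive.

**Assumption 3 (Smoothness and encouragement overlap).** The functions $f_S,f_T,\pi_1$ and $m_{Az}$ have supremum norm and $\beta$-Hölder seminorm at most $L$. Also $1/4\le\pi_1\le3/4$ and $0\le m_{Az}\le1$.

**Assumption 4 (Bounded weights and density floor).** $f_T\le\kappa f_S$ and $\min\{f_S,f_T\}\ge c$, where $c=c_n\in[0,1]$.

Assumption 4 replaces the fixed density envelopes of CausalSmith (2026). Some condition on $L$ is needed for the question to arise. When $d=1$ and $L<1+\beta$, every density in the Hölder ball is at least $1-L/(1+\beta)$.

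Let $\theta\in\Theta=[-1,1]$ be the target complier average effect. Put $\Delta_A=m_{A1}-m_{A0}$ and $T_A=\int f_T\Delta_A$. Assumption 2 gives $\Delta_D=E[\mathbf 1_{\rm co}\mid X]$ and $\Delta_Y=E[\{Y(1)-Y(0)\}\mathbf 1_{\rm co}\mid X]$ source-almost everywhere. By Assumption 4 these identities also hold target-almost everywhere. Hence

$$T_D=\mu,\qquad T_Y=\mu\theta,\qquad c\int|\Delta_A|\le\mu .\tag{1}$$

The last inequality uses $|\Delta_Y|\le\Delta_D$, which follows from the absence of defiers.

### 3.2 Global honesty and expected length

**Definition 1 (Length frontier).** Let $\mathcal M_n(c)$ contain the laws satisfying Assumptions 1–4. A measurable random interval $C_n\subseteq\Theta$ is honest if it covers $\theta$ with probability at least $1-\alpha$ throughout $\mathcal M_n(c)$. For $0<a\le1/8$, define

$$\mathcal L_n(a,c)=\inf_{C_n\text{ honest}}\ \sup_{P\in\mathcal M_n(c):\ a\le\mu\le1/4}E_P\,\mathrm{Leb}(C_n).$$

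Every lower bound below also holds for arbitrary measurable confidence sets.

## 4 Main results

### 4.1 Interaction scales

Set

$$\varepsilon=\Big(\frac{\log n}{n}\Big)^{s/(1+s)},\qquad \omega=\frac{2s}{1+2s},\qquad \rho_2=\frac{4s}{1+4s}.$$

**Definition 2 (Order-$k$ scale).** For $n^{-s/(1+s)}\le c\le1$ and an integer $k\ge2$, put

$$\delta=\frac1c\Big(\frac cn\Big)^{\omega/2},\qquad \bar K_k=(n^kc^{2-k})^{1/(k-1+2sk)},\qquad r_k(a)=c\,\delta^k\min\{a,\,c\bar K_k^{-s}\}^{1-\omega}.$$

Let $r(a)=\sup_{k\ge3}r_k(a)$.

Here $\delta\le1$ is the relative error with which a density of size $c$ can be estimated. The resolution $\bar K_k$ is the one at which an interaction of $k$ records becomes undetectable.

We record three algebraic facts. Since $s(1-\omega)=\omega/2$, all $M,K>0$ satisfy

$$\big(c^{2-k}M^{-s}\big)^{1-\omega}\big(c^{2-k}n^{-k}M/K\big)^{\omega/2}=c^{2-\omega}\delta^kK^{-\omega/2}.\tag{2}$$

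At $K=\bar K_k$ and $M=K^k$, the second bracket is the square of the first. Therefore

$$r_k(1)=c^{2-k}\bar K_k^{-sk}.\tag{3}$$

Finally, $\bar K_k$ solves $ncK^{-2s}\{n/(cK^{1+2s})\}^{k-1}=1$, whose left side decreases in $K$. At $K=(c\delta)^{-1/s}$ the braces equal one and the left side is $c^2K\ge1$. It follows that

$$c\delta\,n^{-s/(k-1)}\le\bar K_k^{-s}\le c\delta,\qquad nc\bar K_k^{-2s}\ge1.\tag{4}$$

### 4.2 The length frontier

**Theorem 1 (Frontier without a floor).** Let $s<1/3$ and $0\le c\le\varepsilon/\log^2n$. Uniformly over $0<a\le1/8$,

$$\mathcal L_n(a,c)\asymp\min\Big\{1,\ \frac{n^{-2s/(1+s)}(\log n)^{-2/(1+s)}}{a}\Big\}.$$

The lower bound remains valid under either of the following additional restrictions:

- $\pi_1=1/2$, and $f_T$ equals a suitable known density, which may depend on $n$.
- $\pi_1=1/2$, and $1/\kappa\le f_T/f_S\le\kappa$.

In particular, without a floor, root-$n$ length is impossible even for $1/4\le s<1/3$.

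**Theorem 2 (Polynomial floors).** Let $s\le1/4$ and $c=n^{-\gamma}$ with $0<\gamma<s/(1+s)$. There is a constant $C$ such that, uniformly over $0<a\le1/8$,

$$\min\Big\{1,\frac{n^{-\rho_2}+r(a)}a\Big\}\lesssim\mathcal L_n(a,c)\lesssim\min\Big\{1,\frac{n^{-\rho_2}+\min\{r(1),\,r(a)\log^Cn\}}a\Big\}.$$

The two sides agree up to constants when $a$ is fixed, and up to a power of $\log n$ in general.

**Theorem 3 (The jump).** Let $s\le1/4$. The following statements hold uniformly over $0<a\le1/8$.

- (Just above the critical floor.) If $c/\varepsilon\to\infty$ and $c=\varepsilon n^{o(1)}$, then
$$\mathcal L_n(a,c)=n^{o(1)}\min\Big\{1,\frac{n^{-\rho_2}+\varepsilon\min\{a,\varepsilon^2\}^{1-\omega}}a\Big\}.$$
- (Below the critical floor.) If $c/\varepsilon\to0$, then $\mathcal L_n(a,c)=n^{o(1)}\min\{1,\varepsilon^2/a\}$.

**Corollary 1 (Phases and the strength threshold).** Assume the conditions of Theorem 2. For $k\ge2$, put $x_k=k-1+2sk$ and

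$$\rho_k(\gamma)=\frac{sk^2-(k-2)(k-1+sk)\gamma}{x_k},\qquad\gamma_k=\frac{s(x_kx_{k+1}-1)}{(1+s)x_kx_{k+1}-s(1+4s)}.$$

Set $\gamma_1=0$. Then $\gamma_k$ increases strictly to $s/(1+s)$, and the following hold.

1. For fixed $a$ and $\gamma_{k-1}<\gamma\le\gamma_k$, we have $\mathcal L_n(a,c)\asymp n^{-\rho_k(\gamma)}$.
2. The relation $\mathcal L_n(a,c)\asymp\min\{1,n^{-\rho_2}/a\}$ holds uniformly in $a$ if and only if $\gamma\le\gamma_2$.
3. $\mathcal L_n(a_n,c)\to0$ if and only if $a_nn^{\rho_2}\to\infty$.

At $s=1/8$, the first breakpoints are $5/57$, $4/39$ and $8/75$, and

$$r_k(a)=\min\big\{n^{-\rho_k(\gamma)},\ n^{-\gamma-k(1-9\gamma)/10}a^{4/5}\big\}.$$

Together with Theorems 1 and 3, these formulas give the statements in Section 1.

## 5 Discussion and open questions

The phases have a simple interpretation. Where the density has size $c$, a Hölder perturbation at resolution $K$ changes the transport weight by a relative amount $K^{-s}/c$. Each further interaction order multiplies the change in the effect by this amount, but also makes the change harder to detect. As $c$ falls, higher orders become least favourable in turn.

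Below the floor $\varepsilon$, the density can vary by a large factor among cells containing about $\log n$ records. Its reciprocal then has a pole close to its range. Polynomials of degree $\log n$ no longer approximate the reciprocal with polynomially small error, and this produces the jump.

The no-defiers restriction limits the damage above that floor. A contrast of size $v$ on a region of mass $c$ needs complier mass of order $cv$. When the first stage is smaller than this, the perturbation must shrink. That is the origin of the minimum in $r_k(a)$.

### 5.1 Open questions

We do not determine the power of $\log n$ in the compliance-limited phases of Theorem 2. We also do not determine the exponent when $c/\varepsilon$ tends to a positive constant.

### 5.2 Limitations

The results assume equal sample sizes and a common known exponent $\beta\le1$. Our intervals use $a$, $c$ and the model constants. They establish attainable orders, and we make no claim that their constants are practical.

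# Appendices

Auxiliary notation is local to each appendix.

## A Upper-bound proofs

### A.1 From estimators to intervals

**Lemma 1 (Score inversion).** Suppose that $\{E(\hat T_A-T_A)^2\}^{1/2}\le R_n(1+\mu/a)$ throughout $\mathcal M_n(c)$ for $A\in\{Y,D\}$. Then $\mathcal L_n(a,c)\lesssim\min\{1,R_n/a\}$.

*Proof.* Put $\zeta=\sqrt{2/\alpha}\,R_n/a$. If $\zeta>1/2$, report $\Theta$. Otherwise report the interval

$$\{\vartheta\in\Theta:\ |\hat T_Y-\vartheta\hat T_D|\le4\zeta(a+|\hat T_D|)\},$$

replacing an empty set by $\{0\}$.

By Chebyshev's inequality, both estimation errors are at most $\zeta(a+\mu)$ with probability at least $1-\alpha$. On that event, $a+\mu\le2(a+|\hat T_D|)$ and $|\hat T_Y-\theta\hat T_D|\le2\zeta(a+\mu)$. Thus $\theta$ is covered.

If $\mu\ge a$, the event $|\hat T_D|<\mu/2$ has probability at most $16R_n^2/a^2$. Outside it, the length is at most $24\zeta$. Length never exceeds two, so the claim follows. ∎

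We clip final estimators to $[-1,1]$. Events of probability $O(1/n)$ then add $O(n^{-1/2})$ to the root mean-square error, which is within every bound below. Auxiliary randomization can be removed by taking conditional expectations given the data.

### A.2 Cells, blocks and the series estimator

**Cells.** Bisect the cube repeatedly, cycling through the coordinates. At resolution $K$, a power of two, there are $K$ cells of volume $1/K$. Each Hölder function in the model oscillates by $O(K^{-s})$ on such a cell. Fix a resolution $K_0\asymp(n/\log n)^{1/(1+s)}$ and call its cells *base cells*. Then

$$\varepsilon\asymp K_0^{-s}\asymp K_0\log n/n.$$

Let $\mathsf P_0$ map a function or signed measure to its histogram on base cells. For $l\ge1$, let $\mathsf P_l$ be the histogram at resolution $2^lK_0$ minus the histogram at resolution $2^{l-1}K_0$.

**Blocks.** Let $1\le J\le\log n$ be an integer, and put $\nu=n/\{8(J+1)\}$. Split the records into blocks with independent Poisson sizes:

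- three source pilot blocks of mean $n/8$;
- $J+1$ source evaluation blocks of mean $\nu$;
- two target blocks, of means $n/8$ and $\nu$.

The records run out with exponentially small probability, in which case we output zero. We may therefore treat the blocks as independent Poisson processes. In bounds of the form $C^J$, the constant $C$ does not depend on $J$.

**Levels.** Fix $A$ and $z$, and write $t=f_T$, $q=f_S\pi_z$ and $m=m_{Az}$. Then $t\le4\kappa q$. We estimate $\int tm$ from the source records with $Z=z$, and subtract the two arms at the end.

A *level* for a function $g$ is a function $u\ge\varepsilon/4$, constant on base cells, such that

$$|g-u|\le C\sqrt{\varepsilon u}.\tag{5}$$

This implies $g\le C_1u$ for a constant $C_1\ge1$, and $u\lesssim g+\varepsilon$.

Let $g$ be $q$ or $f_S$, and let $\hat g$ be its base histogram from the first pilot block. Bernstein's inequality gives $|\hat g-\mathsf P_0g|\lesssim\sqrt{\varepsilon\mathsf P_0g}+\varepsilon$ on all base cells, with probability $1-O(1/n)$. Since $|g-\mathsf P_0g|\lesssim\varepsilon$, the function $\hat g+\varepsilon$ is then a level for $g$. From now on we condition on the first pilot block and assume that it supplies a level $u$ for $q$.

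**The estimator.** Let $\hat m$ be a regression pilot, constant on base cells and computed from the other two pilot blocks. Divide the counting measure of each remaining block by its mean size. Call the two target measures $\hat t_0$ and $\hat t$, and call $J$ of the source measures $\hat q_2,\dots,\hat q_{J+1}$. In the last source block, put mass $\{A-\hat m(X)\}/\nu$ at each record, and call this measure $\hat\varrho$.

For $l=(l_0,\dots,l_j)$ with $1\le j\le J+1$, define

$$G_0=\frac{\mathsf P_{l_0}\hat\varrho}u,\qquad G_1=\frac{\mathsf P_{l_1}\hat t}u,\qquad G_i=\frac{\mathsf P_{l_i}\hat q_i}u\ \ (i\ge2),\qquad U_l=\int u\prod_{i=0}^jG_i .$$

Write $|l|=\sum_il_i$. If $l_0$ exceeds every other index, then $U_l=0$. Given a polynomial $R(x)=1-\sum_{j=1}^{J+1}p_jx^j$ and finite index sets $\mathcal I_j$, set

$$\hat T=\int\hat m\,d\hat t_0+\sum_jp_j\sum_{l\in\mathcal I_j}U_l .$$

Put $\sigma^2=K_0/(\nu u)\asymp J\varepsilon/(u\log n)\lesssim1$. Conditional on $\hat m$, the factors have three properties.

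- **(F1)** The $G_i$ are independent. Moreover, $G_i(x)$ and $G_i(y)$ are independent unless $x,y$ share a cell of resolution $2^{(l_i-1)_+}K_0$.
- **(F2)** $\operatorname{Var}G_i(x)\lesssim\sigma^22^{l_i}$, with an extra factor $(1+\|\hat m\|_\infty)^2$ when $i=0$.
- **(F3)** For $i\ge1$, we have $|EG_i|\lesssim1$ if $l_i=0$, and $|EG_i|\lesssim(\varepsilon/u)2^{-sl_i}$ otherwise.

For fixed $j$, the conditional means of all the $U_l$ sum absolutely to $\int t(m-\hat m)(q/u)^j$. Hence

$$E(\hat T\mid\hat m)-\int tm=\int tR(q/u)(\hat m-m)-\sum_jp_j\sum_{l\notin\mathcal I_j}E(U_l\mid\hat m).\tag{6}$$

### A.3 Estimation without a floor

Take $J=\lceil\eta_0\log n\rceil$, with a small constant $\eta_0>0$ chosen below. For large $n$, factors of $\log n$ can be absorbed into $C^J$. With $\mathsf T_J$ the Chebyshev polynomial, define

$$F(x)=\frac{1-\mathsf T_J(1-2x)}{2J^2x}=\sum_{i<J}F_ix^i.$$

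We have $F(\sin^2y)=\sin^2(Jy)/(J\sin y)^2$. The coefficients of $\mathsf T_J(1-2x)$ alternate in sign and have absolute sum $\mathsf T_J(3)\le6^J$. Therefore

$$F(0)=1,\qquad0\le F(x)\le\min\{1,(J^2x)^{-1}\}\ \text{ on }[0,1],\qquad\sum_i|F_i|\le6^J.\tag{7}$$

**Lemma 2 (Multiscale regression pilot).** Let $s<1/3$. There is a pilot with $\|\hat m\|_\infty\le C^J$ such that every deterministic $\varphi$ with $|\varphi|\lesssim q$ satisfies

$$\Big|E\int\varphi(\hat m-m)\Big|\lesssim\varepsilon\|\varphi\|_1+\frac{\varepsilon^2}{J\log n},\qquad\operatorname{Var}\int\varphi\hat m\le\frac{C^J}n.$$

*Proof.*

1. *Count weights.* Put $\psi(i)=i!F_i/(12J)^i$ for $i<J$, and $\psi(i)=0$ otherwise. Then $\psi(0)=1$ and $|\psi|\le6^J$. The mean of $\psi$ under a Poisson law with mean $\lambda$ is $\Psi(\lambda)=e^{-\lambda}F(\lambda/(12J))$. For $\lambda>12J$, we have $|\Psi(\lambda)|\le e^{-\lambda}(\lambda/(2J))^J\le e^{-\lambda/2}$. Using (7) for smaller $\lambda$ gives
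$$|\Psi(\lambda)|\le\min\{1,\,C/(J\lambda)\}.$$

2. *Definition.* For a cell $I$, put $\lambda_I=(n/8)\int_Iq$ and $\Psi_I=\Psi(\lambda_I)$. Let $m_I$ be the $q$-weighted mean of $m$ on $I$, or its ordinary mean if $\lambda_I=0$. In a pilot block, let $n_I$ be the count in $I$ and $\bar A_I$ the mean response, taken as zero if $n_I=0$. Put $V_I=1-\psi(n_I)$ and $M_I=\bar A_IV_I$. Their means are $1-\Psi_I$ and $(1-\Psi_I)m_I$.

   Use unprimed symbols for the second pilot block and primed symbols for the third. Let $I_0$ be the whole cube and $I^+$ the parent of $I$. Define
$$\hat m(x)=M_{I_0}+\sum_{I\ni x,\ I\ne I_0}\big(M_IV'_{I^+}-V_IM'_{I^+}\big),$$
where the sum runs over resolutions up to $K_0$. Clearly $\|\hat m\|_\infty\le C^J$.

3. *Bias.* The summand for $I$ has mean $(1-\Psi_I)(1-\Psi_{I^+})(m_I-m_{I^+})$, and $|m_I-m_{I^+}|\lesssim|I|^s$. Comparing with the telescoping sum of the $m_I$ gives
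$$|E\hat m(x)-m(x)|\lesssim\varepsilon+\sum_{I\ni x}|I|^s|\Psi_I|.$$
By step 1, $|\Psi_I|\int_Iq\lesssim1/(nJ)$. After integration against $|\varphi|$, the last sum therefore contributes at most a constant times
$$\sum_{K\le K_0}\frac{K^{1-s}}{nJ}\lesssim\frac{\varepsilon^2}{J\log n},$$
where $K$ ranges over powers of two.

4. *Variance.* Since $E(n_I+1)^{-1}\le1/\lambda_I$,
$$P(n_I<J)\le J/\lambda_I,\qquad E(\bar A_I-m_I)^2\le2/\lambda_I.\tag{8}$$
Thus $V_I$, $M_I$ and the summand for $I$ each have variance at most $C^J/\lambda_I$. At one resolution, summands with different parents are independent. That resolution contributes variance at most $C^J\sum_I(\int_Iq)^2/\lambda_I\le C^J/n$. Adding standard deviations over the $O(\log n)$ resolutions completes the proof. ∎

**Proposition 1 (Error without a floor).** If $s<1/3$, each $T_A$ can be estimated over $\mathcal M_n(0)$ with root mean-square error $O(\varepsilon^2/\log^2n)$.

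*Proof.* Use the pilot of Lemma 2, the polynomial $R(x)=(1-x)^2F(x/C_1)$, and

$$\mathcal I_j=\{l:\ l_0\le W,\ l_1+\dots+l_j\le W\},\qquad W=\lceil C_2J\rceil.$$

1. *Bias.* By (5) and (7),
$$|tR(q/u)|\lesssim q\,\frac\varepsilon u\min\Big\{1,\frac u{J^2q}\Big\}\lesssim\min\{q,\varepsilon/J^2\}.$$
Terms with $l_0>W\ge l_1+\dots+l_j$ vanish. Summing the other omitted terms over $l_0$ shows that (6) equals $\int\varphi(\hat m-m)$, where
$$\varphi=tR(q/u)+q\sum_jp_j\sum_{l_1+\dots+l_j>W}\ \prod_{i=1}^jEG_i.$$
Each product contains a positive index. By (F3) and (7), the double sum is at most $C^J(\varepsilon/u)2^{-sW/2}$ in absolute value. A large constant $C_2$ makes this at most $\varepsilon/(uJ^2)$.

   Hence $|\varphi|\lesssim\min\{q,\varepsilon/J^2\}$. Lemma 2 bounds the bias by $O(\varepsilon^2/J^2)$ and the variance of $E(\hat T\mid\hat m)$ by $C^J/n$.

2. *Conditional variance.* For independent factors,
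$$\operatorname{Var}\prod_iG_i\le\sum_i\operatorname{Var}G_i\prod_{i'\ne i}EG_{i'}^2\le C^J\sigma^22^{|l|}.$$
Base cells are independent given $\hat m$, and $|l|\le2W$. Therefore
$$\operatorname{Var}(U_l\mid\hat m)\le C^J\sum_{I\text{ base}}|I|^2u^2\sigma^2\le C^J/n.$$
There are at most $C^J$ retained indices, and $\sum_j|p_j|\le C^J$. The term $\int\hat m\,d\hat t_0$ also has conditional variance at most $C^J/n$.

3. *Choice of degree.* The total variance is at most $C^J/n$. Since $4s/(1+s)<1$, a small $\eta_0$ makes this $o(\varepsilon^4/\log^4n)$. ∎

### A.4 Estimation above the critical floor

Now suppose that $s\le1/4$ and $c/\varepsilon\to\infty$. Take

$$J=\Big\lceil\frac{4\log n}{\log(c/\varepsilon)}\Big\rceil=o(\log n),\qquad R(x)=(1-x)^J,\qquad\eta=\varepsilon^{1-\omega}.$$

We coordinate the levels of the two arms. From the first pilot block, form a level $u_S$ for $f_S$. From the same block, estimate $\pi_z$ by cell frequencies at a resolution $K_1\asymp K_0^{1-\omega}$, clipped to $[1/4,3/4]$. With probability $1-O(1/n)$, each such cell has $\gtrsim(K_0/K_1)\log n$ records. Hoeffding's inequality then gives

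$$\|\hat\pi_z-\pi_z\|_\infty\lesssim(K_1/K_0)^{1/2}+K_1^{-s}\asymp\eta,$$

again with probability $1-O(1/n)$. Since $\eta\le\sqrt\varepsilon$, the function $u=\hat\pi_zu_S$ is a level for $q$. Also $u\asymp q\gtrsim c$.

By (5), $|1-q/u|\le(\varepsilon/c)^{1/4}$ for large $n$. Hence $|R(q/u)|\le1/n$.

For $\hat m$, use the base-cell means $\bar A_I$ from the second pilot block. These lie in $[0,1]$ and have expectations $(1-e^{-\lambda_I})m_I$. Here $\lambda_I\asymp nu/K_0\gg\log n$, so $e^{-\lambda_I}\le1/n$.

For an index $l$, define

$$H=\{0\}\cup\{i\ge1:l_i\ge1\},\qquad k=|H|,\qquad N_i=2^{l_i}K_0,\qquad M=\prod_{i\in H}N_i,\qquad N_{\max}=\max_{i\in H}N_i,$$

and

$$\mathsf b_l=c^{2-k}M^{-s},\qquad\mathsf v_l=c^{2-k}\nu^{-k}M/N_{\max}.$$

If $k=1$, then $U_l=0$ unless $l=0$. A superscript $(z)$ will identify the arm.

**Lemma 3 (Bounds for individual terms).** We have $E\operatorname{Var}(U_0\mid\hat m)\le C^J/\nu$. For $k\ge2$,

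$$E\operatorname{Var}(U_l\mid\hat m)\le C^J\mathsf v_l,\qquad|EU_l|\le C^J\mathsf b_l .$$

For $k\ge3$,

$$|EU_l^{(1)}-EU_l^{(0)}|\le C^J\,\mathsf b_l\,\big(\mu N_0^s/c+\eta+c\big).\tag{9}$$

*Proof.*

1. *Variance.* We first show that $E\{E(G_i(x)\mid\hat m)^2\}\lesssim\sigma^2$ for every $i\in H$. If $l_i\ge1$, the conditional mean is $O(\varepsilon/u)$, and $\varepsilon/u\lesssim1/\log(c/\varepsilon)\le J/\log n$. If $i=0$ and $l_0=0$, the conditional mean is $O(|\bar A_I-m_I|)$, and (8) applies.

   Put $w_i=\sigma^22^{l_i}$ for $i\in H$, and $w_i=1$ otherwise. Conditional on $\hat m$, the covariance of the products at $x$ and $y$ equals
$$\sum_{\emptyset\ne S\subseteq\{0,\dots,j\}}\ \prod_{i\in S}\operatorname{Cov}\{G_i(x),G_i(y)\}\prod_{i\notin S}EG_i(x)\,EG_i(y).$$
Only the factor $i=0$ depends on $\hat m$. After averaging over $\hat m$, the absolute value of factor $i$ is $O(w_i)$. By (F1) and (F2), the absolute value of any one covariance factor integrates in $y$ to $O(\sigma^2/K_0)$.

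   Let $i^*\in H$ attain $N_{\max}$, so that $\sigma^2/K_0=w_{i^*}/N_{\max}$. If $i^*\in S$, integrate that factor. Otherwise integrate any factor $i\in S$, and bound the mean factor of $i^*$ by $C\sigma^2\lesssim w_i$. In both cases the contribution is at most
$$C^J\int\frac{u^2}{N_{\max}}\prod_iw_i=C^J\int u^{2-k}\frac{M}{\nu^kN_{\max}}.$$
Summing over $S$ proves both variance bounds.

2. *Mean.* Put $g=m-E\hat m$, so that $|g|\lesssim\varepsilon$. On a cell of resolution $K\ge K_0$, the product $qg$ oscillates by $O(uK^{-s}+\varepsilon K^{-s})$. Thus $|EG_0|\lesssim N_0^{-s}$ for every $l_0\ge0$. By (F3),
$$|EU_l|\le C^J\int u^{2-k}M^{-s}\le C^J\mathsf b_l.$$

3. *Removing the propensity.* Write $f=f_S$ and $\varpi_z=\pi_z/\hat\pi_z$, and let $g_z$ be the function $g$ for arm $z$. Because $\hat\pi_z$ is constant on base cells,
$$EU_l^{(z)}=\int\mathsf P_{l_0}(f\varpi_zg_z)\,\frac{\mathsf P_{l_1}t}{u_S}\prod_{i=2}^j\frac{\mathsf P_{l_i}(f\varpi_z)}{u_S}.$$
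Let $g_z^\circ$ be $m_{Az}$ minus its $f$-weighted base-cell mean. The $f\pi_z$-weighted and $f$-weighted means differ by a within-cell covariance of $\pi_z$ and $m_{Az}$, divided by a number at least $1/4$. So $g_z-g_z^\circ$ is constant on base cells and is $O(\varepsilon^2)$.

   We use the following bounds, valid on cells of resolution $K\ge K_0$.

   - $f(\varpi_z-1)$ has size $O(u\eta)$ and oscillation $O\{(\eta+u)K^{-s}\}$.
   - $f(\varpi_zg_z-g_z^\circ)$ has size $O(u\eta\varepsilon)$ and oscillation $O(u\eta K^{-s})$.

   Replace $f\varpi_z$ by $f$ and $f\varpi_zg_z$ by $fg_z^\circ$, one factor at a time. Each replacement costs at most $O(\eta+u)$ times the pointwise bound in step 2. For $k\ge3$, the total cost is at most
$$C^J\int(\eta+u)u^{2-k}M^{-s}\le C^J(\eta+c)\mathsf b_l.$$

4. *Cancellation between arms.* After these replacements, the arms differ only through $g_1^\circ-g_0^\circ$. This is $\Delta_A$ minus its $f$-weighted base-cell mean. On a base cell $I$,
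$$\int_I\big|\mathsf P_{l_0}\{f(g_1^\circ-g_0^\circ)\}\big|\le4\int_If|\Delta_A|\lesssim u\int_I|\Delta_A|.$$
The other factors have product at most $C^Ju^{1-k}(M/N_0)^{-s}$. Summing over base cells and applying (1) proves (9). ∎

**Proposition 2 (Error above the critical floor).** Let $s\le1/4$ and $c/\varepsilon\to\infty$. For each $a$, the hypothesis of Lemma 1 holds with

$$R_n\le n^{o(1)}\big\{n^{-\rho_2}+c\min(a,c^2)^{1-\omega}\big\},$$

uniformly in $a$. If $c=n^{-\gamma}$ with $0<\gamma<s/(1+s)$, it holds with

$$R_n\lesssim n^{-\rho_2}+\min\{r(1),\,r(a)\log^Cn\}.$$

*Proof.*

1. *Selecting terms.* Put $\mathsf b_l^*=\mathsf b_l$ for $k=2$, and $\mathsf b_l^*=\mathsf b_l\min\{1,\ aN_0^s/c+\eta+c\}$ for $k\ge3$. Let $W=\lceil(2/s)\log_2n\rceil$. In both arms, retain $l=0$ and the indices with $k\ge2$, $|l|\le W$ and $\sqrt{\mathsf v_l}\le\mathsf b_l^*$.

   Since $\mathsf b_l\le C^J2^{-s|l|}$, the indices with $|l|>W$ have total bias at most $C^J/n$. The conditional mean $E(\hat T\mid\hat m)$ is affine in the independent variables $\bar A_I$. By (F3), its coefficients are at most $C^Ju|I|$, so (8) bounds its variance by $C^J/n$.

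   Equation (6), Lemma 3 and Minkowski's inequality now allow us to take
$$R_n=C^J\Big\{n^{-1/2}+\sum_l\min(\mathsf b_l^*,\sqrt{\mathsf v_l})\Big\}.\tag{10}$$
The sum is over $j\le J$, $k\ge2$ and $|l|\le W$.

2. *Summation without the compliance bound.* A tilde denotes a quantity from Definition 2 with $\nu$ in place of $n$. Since $\nu\ge n/\log n$ for large $n$, facts (2)–(4) apply to these quantities too.

   Fix $j$ and $H$. Put $y_i=N_i/\tilde{\bar K}_k$ for $i\in H$, and $y=\max_iy_i$. By (3),
$$\mathsf b_l=\tilde r_k(1)\prod_iy_i^{-s},\qquad\sqrt{\mathsf v_l}=\tilde r_k(1)\,y^{-1/2}\prod_iy_i^{1/2}.$$
The smaller of these is at most $\tilde r_k(1)$. Indeed, use $\sqrt{\mathsf v_l}$ if $y\le1$, and use $\mathsf b_l^{1-\omega}\mathsf v_l^{\omega/2}$ if $y>1$.

   Each $y_i$ ranges over a geometric progression. For a given $y\le1$, the terms $\sqrt{\mathsf v_l}$ sum to $O_k\{\tilde r_k(1)y^{(k-1)/2}\}$. For $y>1$, choose $\omega'>\omega$ so that $\chi=\omega'/2-s(1-\omega')$ lies in $(0,\omega'/(2k))$. For a given $y$, the terms $\mathsf b_l^{1-\omega'}\mathsf v_l^{\omega'/2}$ then sum to $O_k\{\tilde r_k(1)y^{k\chi-\omega'/2}\}$. Both bounds are summable in $y$. Hence, for fixed $j$ and $H$,
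$$\sum_l\min(\mathsf b_l,\sqrt{\mathsf v_l})\le C_k\,\tilde r_k(1).\tag{11}$$
In particular, the terms with $k=2$ contribute at most $C^Jn^{-\rho_2}$ to (10).

3. *Using the compliance bound.* Let $k\ge3$. By (2) and $N_0\le N_{\max}$,
$$(\mathsf b_l\,aN_0^s/c)^{1-\omega}\,\mathsf v_l^{\omega/2}\le c\,\tilde\delta^ka^{1-\omega}.$$
Also $c^{2-\omega}\tilde\delta^2=\nu^{-\omega}$ and $c^{1-\omega}\tilde\delta=(c\nu)^{-\omega/2}\lesssim K_0^{-\omega/2}\asymp\eta$. Another application of (2) gives
$$\{\mathsf b_l(\eta+c)\}^{1-\omega}\mathsf v_l^{\omega/2}\le(\eta+c)^{1-\omega}\tilde\delta\,\nu^{-\omega}K_0^{-\omega/2}\lesssim\eta^{2-\omega}\nu^{-\omega}.$$
The last expression is $n^{-4s(1+s)/(1+2s)^2+o(1)}$. This is polynomially smaller than $n^{-\rho_2}$, because $(1+s)(1+4s)>(1+2s)^2$. Combining these bounds with step 2, there is $\epsilon_0>0$ such that
$$\min(\mathsf b_l^*,\sqrt{\mathsf v_l})\le\tilde r_k(a)+n^{-\rho_2-\epsilon_0}.\tag{12}$$

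4. *Counting.* The sum in (10) has at most $\binom{W+J+2}{J+1}$ terms. Since $J=o(\log n)$, this number and $C^J$ are both $n^{o(1)}$. By (4), $\tilde r_k(a)\le c\min(a,c^2)^{1-\omega}$. This proves the first assertion.

   For $c=n^{-\gamma}$, the degree $J$ is bounded. The number of terms is then at most a power of $\log n$, and $\tilde r_k\asymp r_k$. Using either (11) or (12) for $k\ge3$ proves the second assertion. ∎

## B Lower-bound constructions and proofs

The following step combines the length identity of Pratt (1961) with the continuum argument of CausalSmith (2026).

**Lemma 4 (Continuum testing).** For each $\tau\in[-1,1]$, let $M_\tau$ be a mixture of sample laws from $\mathcal M_n(c)$, all having effect $\tau\theta_1$. Let $M_\star$ be a mixture of sample laws from $\mathcal M_n(c)$ with $a\le\mu\le1/4$. If $\mathrm{TV}(M_\tau,M_\star)\le(1-\alpha)/2$ for every $\tau$, then $\mathcal L_n(a,c)\ge(1-\alpha)|\theta_1|$.

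*Proof.* An honest set contains $\tau\theta_1$ with $M_\star$-probability at least $(1-\alpha)/2$. By Fubini's theorem, its expected length under $M_\star$ is at least $(1-\alpha)|\theta_1|$. The supremum over the components is no smaller. ∎

We also use a classical formula of Chebyshev (see Achieser, 1956). For $x_0>1$, the uniform distance on $[-1,1]$ from $1/(x_0-x)$ to the polynomials of degree less than $J$ is $(x_0-\sqrt{x_0^2-1})^{J-1}/(x_0^2-1)$.

**Lemma 5 (Thin-region family).** There are constants $c_0,c_1>0$ with the following property. Fix $0<c_\star\le c_1$. Let the remaining parameters, including $a\le1/8$, depend on $n$ and satisfy these conditions.

- (Resolution and amplitudes.) $K\to\infty$ is the $d$th power of an integer, $h=c_\star K^{-s}$, and $0<v\le h$.
- (Thin density.) $\bar c\ge2c$ is positive, $\bar c\to0$, and $n\bar c^2v^2/K\to0$.
- (Matched moments.) $J\ge1$ is an integer and, with $\Lambda=6nh^2/\{(\bar c+h)K\}$,
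$$n\bar cv^2\sum_{i\ge J}\Lambda^i/i!\le c_0.$$

Put $x_0=1+2\bar c/h$ and $\mathcal E=(x_0-\sqrt{x_0^2-1})^{J-1}/(x_0+1)$. Then

$$\mathcal L_n(a,c)\gtrsim\mathcal E\min\{1,\bar cv/a\}.$$

The bound also holds under either additional restriction in Theorem 1.

*Proof.*

1. *The prior.* Put $g(\xi)=\bar c/(\bar c+h\xi)$ on $[0,1]$. With $x=1-2\xi$, this equals $(x_0-1)/(x_0-x)$. So its distance to the polynomials of degree less than $J$ is $\mathcal E$. By Hahn–Banach duality, there is a signed measure $\mathfrak m$ of total variation norm one that annihilates these polynomials and has $\int g\,d\mathfrak m=\mathcal E$.

   Let $\Pi$ be the average of $|\mathfrak m|$ and the point mass at $1$. Give $(\xi,\sigma)\in[0,1]\times\{-1,1\}$ the probability law $\frac12(\Pi+\tau\sigma\mathfrak m/2)(d\xi)$. Then $\xi\sim\Pi$ for every $\tau$, and
$$E\sigma=0,\qquad E\{\sigma g(\xi)\}=\tau\mathcal E/2.$$

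2. *The densities.* Since $L>1+\beta$, there are $r_0>0$ and $A_0<L$ for which $f_0(x)=A_0(x_1-r_0)_+^\beta$ is a density. Divide $[0,r_0]^d$ into $K$ equal cubes $I$, and draw independent pairs $(\xi_I,\sigma_I)$ from the prior.

   Fix Lipschitz bumps $\phi$ and $\tilde\phi$ with values in $[0,1]$. Let $\phi$ be supported inside the unit cube, and let $\tilde\phi$ be nonzero and supported where $\phi=1$. Write $\phi_I,\tilde\phi_I$ for their rescaled copies. For $\vartheta\in\{0,1/\kappa\}$, put
$$F_S=f_0+\bar c+h\sum_I\xi_I\phi_I,\qquad F_T=f_0+\bar c+\vartheta h\sum_I\xi_I\phi_I.$$
Their integrals satisfy $1\le Z_T\le Z_S\le1+o(1)$. Set $f_S=F_S/Z_S$, $f_T=F_T/Z_T$ and $\pi_1=1/2$.

   Each bump sum has Hölder seminorm $O(c_\star)$. For small $c_1$ and large $n$, the densities therefore satisfy Assumptions 3 and 4. If $\vartheta=0$, the target density is the same throughout the family. If $\vartheta=1/\kappa$, then $f_T/f_S\ge1/\kappa$.

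3. *The contrasts.* Put $b=\max\{a,6\bar cv\}$ and
$$\Delta_D=b+2v\sum_Ig(\xi_I)\tilde\phi_I,\qquad\Delta_Y^\circ=v\sum_I\sigma_Ig(\xi_I)\tilde\phi_I.$$
Let $N_D=\int F_T\Delta_D$ and $N_Y=\int F_T\Delta_Y^\circ$. On the support of $\tilde\phi_I$,
$$F_Sg(\xi_I)=\bar c,\qquad F_Tg(\xi_I)=\bar c\{\vartheta+(1-\vartheta)g(\xi_I)\}\le\bar c.\tag{13}$$
Hence $|N_Y|\le\bar cv$ and $bZ_T\le N_D\le bZ_T+2\bar cv$. By step 1, $EN_Y/EN_D=\tau\theta_1$, where
$$\theta_1\asymp\bar cv\,\mathcal E/b,\qquad\theta_1\le\bar cv/b.$$
To make the effect exactly $\tau\theta_1$ in every component, set
$$\Delta_Y=\Delta_Y^\circ+\zeta,\qquad\zeta=(\tau\theta_1N_D-N_Y)/Z_T.$$
Then $|\zeta|\le3\bar cv\le b/2$, so $|\Delta_Y|\le\Delta_D/2$. The numerator of $\zeta$ is a centered sum of $K$ independent terms, each with range $O(\bar cv/K)$. Thus $E\zeta^2\lesssim\bar c^2v^2/K$.

4. *A no-defiers realization.* In both populations, let a unit at $x$ be a complier with probability $\Delta_D(x)$. Otherwise let it be an always-taker or a never-taker with equal probabilities. For compliers, let $Y(1)$ be Bernoulli with mean $1/2+\Delta_Y/\Delta_D$. Let every other potential outcome be a fair coin. Draw $Z$ independently.

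   The observed probabilities of $(Z,D,Y)=(z,w,y)$ given $x$ are
$$p=\tfrac18+\Delta_Dp'+\Delta_Yp'',\qquad p'=\frac{(2z-1)(2w-1)}8,\qquad p''=\frac{zw(2y-1)}2.$$
For large $n$, they are at least $3/32$. The arm means are $m_{Dz}=\{1+(2z-1)\Delta_D\}/2$ and $m_{Yz}=1/2+z\Delta_Y$, with seminorms $O(c_\star)$.

   Every component thus belongs to $\mathcal M_n(c)$. It has effect $\tau\theta_1$ and first stage in $[b,b+2\bar cv]\subseteq[a,1/4]$. Let $M_\tau$ be the resulting mixture of sample laws.

5. *A more informative experiment.* Deleting $\zeta$ changes a sample law by $O(\sqrt n|\zeta|)$ in total variation, by the Hellinger bound. It therefore changes each mixture by $o(1)$.

   After deleting $\zeta$, observe Poisson processes with intensities $2nF_Sp$ and $2nF_T$. With probability $1-o(1)$, each contains at least $n$ points. Choosing $n$ points at random from each then reproduces the samples. The processes are independent across cubes, and their law outside the cubes is fixed.

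   Put $p_b=1/8+bp'$. By (13), on a cube $I$,
$$F_Sp=\big\{\tfrac12\bar c\,p_b+\bar cv\tilde\phi_I(2p'+\sigma_Ip'')\big\}+\big(\tfrac12\bar c+h\xi_I\phi_I\big)p_b.$$
Both summands are positive for large $n$. Reveal the two corresponding independent processes separately. Let $B_\sigma$ be the law of the first. Let $Q_\xi$ be the joint law of the second and the target process on $I$.

6. *The divergence.* Put $\bar B=(B_++B_-)/2$ and $\bar Q=\int Q_\xi\,d\Pi$. The mixture on one cube is
$$\bar B\otimes\bar Q+\frac\tau4(B_+-B_-)\otimes\int Q_\xi\,d\mathfrak m.$$
Its chi-square divergence from the mixture at $\tau=0$ is therefore
$$\frac{\tau^2}{16}\int\frac{(B_+-B_-)^2}{\bar B}\ \cdot\ \int\frac{(\int Q_\xi\,d\mathfrak m)^2}{\bar Q}.$$
The first integral is at most $4\int(\sqrt{B_+}-\sqrt{B_-})^2$. For Poisson processes, this squared Hellinger distance is bounded by the same expression in the intensities. The first integral is thus $O(n\bar cv^2/K)$.

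   For Poisson laws with intensities $\lambda,\lambda',\lambda_1$, we have
$$\int\frac{dP_\lambda\,dP_{\lambda'}}{dP_{\lambda_1}}=\exp\int\frac{(\lambda-\lambda_1)(\lambda'-\lambda_1)}{\lambda_1}.$$
Thus $\int Q_\xi Q_{\xi'}/Q_1=\exp\{\Lambda'(1-\xi)(1-\xi')\}$, where
$$\Lambda'=2n\int_I\Big\{\frac{h^2\phi_I^2}{\bar c/2+h\phi_I}+\frac{\vartheta^2h^2\phi_I^2}{\bar c+\vartheta h\phi_I}\Big\}\le\Lambda.$$
Since $\bar Q\ge Q_1/2$, the second integral is at most
$$2\sum_{i\ge0}\frac{\Lambda'^{\,i}}{i!}\Big\{\int(1-\xi)^i\,d\mathfrak m\Big\}^2\le2\sum_{i\ge J}\frac{\Lambda^i}{i!}.$$

7. *Conclusion.* Multiplying over the $K$ cubes gives $1+\chi^2\le e^{Cc_0}$. For small $c_0$ and large $n$, it follows that $\mathrm{TV}(M_\tau,M_0)\le(1-\alpha)/2$ for every $\tau$. Apply Lemma 4 with $M_\star=M_0$. ∎

The remaining term comes from the unknown propensity. The next family is that of CausalSmith (2026, Algorithm 2), with a constant target density and general $(\beta,d)$.

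**Lemma 6 (Propensity family).** For $s\le1/4$, $c\le1$ and $0<a\le1/8$,

$$\mathcal L_n(a,c)\gtrsim\min\{1,n^{-\rho_2}/a\}.$$

*Proof.* Take $f_S=f_T=1$, $K\asymp n^{2/(1+4s)}$ and $h=c_\star K^{-s}$. With independent fair signs, put $\psi=h\sum_I\sigma_I\phi_I$ and $\pi_z=1/2+(2z-1)\psi$. For $b=\max\{a,8h^2\}$, define

$$P(D=w,Y=y\mid Z=z,x)=\frac{1+(2z-1)(2w-1)b}4+\frac{\tau\psi(2y-1)}{4\pi_z}.$$

Then $\Delta_D=b$ and $\Delta_Y=-\tau\psi^2/(1/4-\psi^2)$, so $|\Delta_Y|\le b$.

Give always-takers the masses observed at $(z,w)=(0,1)$, and never-takers those observed at $(z,w)=(1,0)$. The remaining complier outcome masses are $\{b\pm(2y-1)\Delta_Y\}/2\ge0$. This is a no-defiers realization, which we use in both populations. It satisfies the Hölder bounds for small $c_\star$. Its effect is $\tau\theta_1$ for every sign vector, where $|\theta_1|\asymp h^2/b$.

Let $M_\star$ be the sample law at $\psi=0$. The one-record likelihood ratio is $1+\psi(x)S(z,w,y)$, where $S$ is bounded and centered. For two independent sign vectors and some $0\le\Gamma\lesssim h^2/K$,

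$$1+\chi^2(M_\tau,M_\star)=E\Big(1+\Gamma\sum_I\sigma_I\sigma_I'\Big)^n\le\exp(n^2\Gamma^2K/2)\le\exp(Cc_\star^4).$$

Choose $c_\star$ small and apply Lemma 4. ∎

## C Proofs of the main results

**Proof of Theorem 1.** The numerator of the claimed rate equals $\varepsilon^2/\log^2n$. Proposition 1 and Lemma 1 give the upper bound for every $c$.

For the lower bound, apply Lemma 5 with

$$K\asymp(n/\log n)^{1/(1+s)},\qquad J=\lceil\log n\rceil,\qquad v=h,\qquad\bar c=\max\{2c,\,h/J^2\}.$$

Here $\Lambda\le6nh/K\lesssim c_\star\log n$, so a small $c_\star$ gives $\Lambda\le J/e^3$. Then $\sum_{i\ge J}\Lambda^i/i!\le2n^{-2}$. Also $n\bar c^2v^2/K\lesssim\bar c^2h\log n\to0$.

The inequality $\cosh y\ge1+y^2/2$ gives

$$\mathcal E\ge\frac{\exp(-2J\sqrt{\bar c/h})}{2+2\bar c/h}.\tag{14}$$

When $c\le\varepsilon/\log^2n$, we have $\bar c/h\asymp J^{-2}$. Hence $\mathcal E\gtrsim1$ and $\bar cv\asymp\varepsilon^2/\log^2n$. ∎

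**Proof of Theorem 2.** Proposition 2 and Lemma 1 give the upper bound. Lemma 6 supplies the term $n^{-\rho_2}$ in the lower bound. It also settles all $a\le n^{-1/2}$, because $\rho_2\le1/2$.

For the remaining values of $a$, we show that, for each fixed $k\ge3$,

$$\mathcal L_n(a,c)\gtrsim_k r_k(a)/a\qquad\text{whenever }a\ge n^{-1/2}\text{ and }n^{-s/(1+s)}\le c\to0.\tag{15}$$

Put $\bar v=\min\{\bar K_k^{-s},a/c\}$ and $Q=nc\bar v^2$. By (4) and $a\ge n^{-1/2}$, we have $Q\ge1$. Let $K'$ solve

$$Q\,\{n/(cK'^{\,1+2s})\}^{k-1}=1.$$

Then $K'\le\bar K_k$ and

$$K'^{-s}/c=\delta\,Q^{-\omega/\{2(k-1)\}}\le1.$$

Let $K$ be the largest $d$th power of an integer not exceeding $K'$. In Lemma 5, take $J=k-1$, $\bar c=2c$ and $v=c_\star\bar v\le h$.

We have $\Lambda\lesssim c_\star^2Q^{-1/(k-1)}$. Thus the matched-moment condition holds for small $c_\star$, and $n\bar c^2v^2/K\lesssim c^3\to0$. Since $h\lesssim c$ and $x_0-\sqrt{x_0^2-1}\ge1/(2x_0)$, we have $\mathcal E\gtrsim_k(h/c)^{k-1}$. Finally, $\bar cv\lesssim a$. Lemma 5 yields

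$$a\,\mathcal L_n(a,c)\gtrsim_k c\bar v\,\delta^{k-1}Q^{-\omega/2}=c\,\delta^k(c\bar v)^{1-\omega}=r_k(a).$$

This proves (15).

For $c=n^{-\gamma}$, the quantity $\delta$ is a fixed negative power of $n$. All but finitely many $k$ therefore have $r_k(a)\le\delta^k\le n^{-1}$. Taking the maximum over the remaining $k$ completes the proof. ∎

**Proof of Theorem 3.** In the first case, the upper bound follows from Proposition 2 and Lemma 1. Here $\delta=n^{o(1)}$. For each fixed $k$, (4) therefore gives

$$r_k(a)\ge n^{-s/(k-1)-o(1)}\,\varepsilon\min\{a,\varepsilon^2\}^{1-\omega}.$$

Combine (15) with Lemma 6, and take $k$ arbitrarily large.

In the second case, the upper bound follows from Proposition 1 and Lemma 1. Use the lower family from the proof of Theorem 1. Now $\bar c/h\to0$, so (14) gives $\mathcal E\ge n^{-o(1)}$. Also $\bar cv\gtrsim\varepsilon^2/\log^2n$. Lemma 5 completes the proof. ∎

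**Proof of Corollary 1.** Equation (3) gives $r_k(1)=n^{-\rho_k(\gamma)}$. Direct calculation shows that

$$(1+2s)\{\rho_{k+1}(\gamma)-\rho_k(\gamma)\}=s-(1+s)\gamma-\frac{s\{1-(1+4s)\gamma\}}{x_kx_{k+1}}.$$

This expression has the sign of $\gamma_k-\gamma$. As a function of $x_kx_{k+1}$, the breakpoint $\gamma_k$ is strictly increasing, because $1-4s^2>0$. Its limit is $s/(1+s)$. Hence $k$ minimizes $\rho_k(\gamma)$ when $\gamma_{k-1}<\gamma\le\gamma_k$.

For fixed $a$ and large $n$, (4) gives $r(a)=r(1)$. Theorem 2 then proves the first claim. It also proves the second, since $r(1)\lesssim n^{-\rho_2}$ exactly when $\gamma\le\gamma_2$.

For the third claim, necessity follows from Lemma 6. If $a\ge n^{-1/2}$, then

$$r(a)/a\le c\,\delta\,a^{-\omega}=\{c/(na^2)\}^{\omega/2}\le n^{-\gamma\omega/2}.$$

This absorbs the logarithmic factor in Theorem 2 and proves sufficiency. ∎
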